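\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\Om}{\Omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pp}{{\mathcal P}}
\newcommand{\Ll}{{\mathcal L}}
\newcommand{\Uu}{{\mathcal U}}
\newcommand{\fr}[1]{{\mathfrak #1}}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Ad}{Ad}

\begin{document}

\title[Groups that determine the Fisher metric]{Transformation groups that determine the Fisher metric among strongly continuous metrics}
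\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which groups of transformations of a single sample space single out the Fisher metric, up to a constant, among the metrics that are strongly continuous in the sense of L\^e. We answer this for two classes of groups. A connected Lie group acting effectively and transitively on a compact manifold of positive dimension determines the Fisher metric, as does each of its lattices, with exactly three exceptions: the group preserves a non-zero continuous pseudo-distance, the manifold is a circle, or the action is that of a rank one simple group on its sphere at infinity. For an arbitrary linear group acting on $\R^d$ we give a necessary and sufficient condition in terms of singular limits of its elements. For $d\ge2$ two rescalings of the coordinates suffice. In both classes a group that determines the Fisher metric also determines the strongly continuous invariant tensors of all higher degrees.
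\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

The Fisher metric is usually justified by its good behavior under all statistics, or under all sufficient statistics. In a concrete problem far fewer transformations have a meaning. One may change the units of the measurements, pass to other linear coordinates, or view directional data in another projective frame. This leads to the following question. Which groups of transformations of one fixed sample space already force an invariant metric to be the Fisher metric?

The answer depends on the regularity required of the metric. We use the strong continuity introduced by L\^e \cite{Le}, that is, continuity with respect to her mixed topology (Definition \ref{def:strong}). Unless stated otherwise, a sample space $\Om$ is a non-empty separable metrizable space without isolated points. We denote by $\Pp(\Om)$ the space of its Borel probability measures.

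\begin{definition}\label{def:det}
Let $\Gamma$ be a group of homeomorphisms of $\Om$.
\begin{enumerate}
\item $\Gamma$ {\it determines the Fisher metric} if every $\Gamma$-invariant strongly continuous metric on $\Pp(\Om)$ is a constant multiple of the Fisher metric.
\item $\Gamma$ {\it determines the canonical tensors} if, for every $n\ge1$, every $\Gamma$-invariant strongly continuous covariant $n$-tensor field on $\Pp(\Om)$ is canonical, that is, a linear combination of products of moments (Example \ref{ex:can}).
\end{enumerate}
\end{definition}

The property (2) implies (1). For $n=3$ it gives the uniqueness of the Amari--Chentsov tensor.

On finite sample spaces Chentsov characterized the Fisher metric by its invariance under sufficient statistics \cite{Chentsov}, see also \cite{Campbell}. Ay--Jost--L\^e--Schwachh\"ofer extended this to general sample spaces \cite{AJLS}, and later to tensors of any degree \cite{SAJL}. L\^e showed that a strongly continuous metric, defined for all separable metrizable spaces and monotone under all statistics between them, is a multiple of the Fisher metric \cite[Theorem 1.4]{Le}.

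Two results with smaller classes of transformations are closest to our question. Bauer--Bruveris--Michor proved that the full diffeomorphism group of a closed manifold of dimension at least two characterizes the Fisher metric among smooth metrics on the space of smooth positive densities. They also observed that this fails on the circle \cite{BBM}. Dowty obtained a characterization on exponential families that uses affine invariance and a weak continuity condition \cite{Dowty}. It also requires invariance under canonical sufficient statistics and a scaling law for independent samples of every size.

We show that under strong continuity a finite-dimensional group, or even a discrete one, can be enough without any further axiom, and we find out when this happens. The first step is a general criterion. Let $\Om^{(N)}\subset\Om^N$ be the set of $N$-tuples of pairwise distinct points. A {\it joint invariant} of $\Gamma$ is a continuous real function on some $\Om^{(N)}$ that is invariant under the diagonal action.

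\begin{theorem}\label{thm:crit} (The criterion)
A group of homeomorphisms of a sample space $\Om$ determines the canonical tensors if and only if all its joint invariants are constant.
\end{theorem}

A finite-dimensional group has orbits of large codimension in $\Om^{(N)}$ when $N$ is large, so one might expect the criterion never to hold for it. However, a joint invariant has to be continuous on the whole of $\Om^{(N)}$, and this is very restrictive. Our main result says that on a compact homogeneous space the only obstructions are a distance, a cyclic order and a cross-ratio.

\begin{theorem}\label{thm:comp} (Compact homogeneous sample spaces)
Let a connected Lie group $G$ act smoothly, effectively and transitively on a compact manifold $\Om$ of positive dimension. Let $\Gamma$ be $G$ or a lattice in $G$. The following are equivalent.
\begin{enumerate}
\item $\Gamma$ determines the Fisher metric.
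\item $\Gamma$ determines the canonical tensors.
\item None of the following holds:
\begin{enumerate}
\item $G$ preserves a continuous pseudo-distance on $\Om$ that is not identically zero;
\item $\Om$ is a circle;
\item $G$ is the identity component of the isometry group of a real, complex, quaternionic or octonionic hyperbolic space, acting on its sphere at infinity $\Om$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:rank}
Let $G$ be a connected non-compact simple Lie group with trivial center, $P$ a proper parabolic subgroup, and $\Gamma$ either $G$ or a lattice in $G$. The action of $\Gamma$ on $G/P$ determines the Fisher metric if and only if the real rank of $G$ is at least two.
\end{corollary}

For example, $SL_3(\Z)$ determines the Fisher metric on the real projective plane, while the whole M\"obius group of the two-sphere does not.

For vector-valued observations we can treat every linear group, whether or not it is closed or connected.

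\begin{theorem}\label{thm:lin} (Linear and affine groups)
Let $V$ be a real vector space of finite dimension $d\ge1$, let $H$ be a subgroup of $GL(V)$, and let $\Gamma$ be a group of affine maps of $\Om=V$ with $H\subset\Gamma\subset H\ltimes V$. The following are equivalent.
\begin{enumerate}
\item $\Gamma$ determines the Fisher metric.
\item $\Gamma$ determines the canonical tensors.
\item Both of the following hold:
\begin{enumerate}
\item the closure of $H$ in $\End(V)$ contains a non-zero singular map;
\item for every $H$-invariant subspace $W\ne V$, the closure of the image of $H$ in $\End(V/W)$ contains a singular map, possibly zero.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:sim}
In Theorem \ref{thm:lin} assume that $H$ contains a scalar $\lambda$ with $|\lambda|\ne1$. Then $\Gamma$ determines the Fisher metric if and only if there is no Euclidean structure on $V$ for which $H$ consists of similarities. In particular, for $d\ge2$, a strongly continuous metric on $\Pp(\R^d)$ that is invariant under the two maps
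$$x\mapsto 2x,\qquad (x_1,x_2,\dots,x_d)\mapsto(2x_1,x_2,\dots,x_d)$$
is a multiple of the Fisher metric.
\end{corollary}

The proof of Theorem \ref{thm:crit} also shows that the monotonicity in L\^e's theorem needs to be tested on only one statistic.

\begin{corollary}\label{cor:one}
Let $\kappa:\Om\to\Om$ be continuous and topologically mixing. A strongly continuous metric on $\Pp(\Om)$ that is monotone under $\kappa$ is a multiple of the Fisher metric.
\end{corollary}

This applies to $z\mapsto z^2$ on the circle, and to the statistic that discards the first term of a sequence of real observations. It implies \cite[Theorem 1.4]{Le}, see Remark \ref{rem:le}. Our theorems do not contain those of \cite{BBM,Dowty}, whose regularity assumptions are different.

The paper is arranged as follows. Section \ref{sec:mixed} recalls the mixed topology and provides a supply of strongly continuous tensor fields. Section \ref{sec:crit} proves Theorem \ref{thm:crit} and Corollary \ref{cor:one}. Section \ref{sec:exotic} constructs the metrics that occur in the exceptional cases. Sections \ref{sec:lin} and \ref{sec:comp} prove Theorems \ref{thm:lin} and \ref{thm:comp} with their corollaries. The Appendix contains the form of Chentsov's theorem that we need.

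The passage from finitely supported measures to all measures is L\^e's method, which she developed from a suggestion of Amari and Nagaoka \cite{AN}. We use strong continuity a second time, to let atoms collide, and this takes the place of sufficient statistics. The study of joint invariants borrows two classical ideas: Furstenberg's use of singular limits of linear maps \cite{Furstenberg}, and Mautner's argument with contracted subgroups \cite{Mautner}.

\section{Mixed topology and strongly continuous tensor fields}\label{sec:mixed}

In this section we recall the definitions of \cite[\S4]{Le}, restricted to probability measures, and derive the properties that we use later.

We provide $\Pp(\Om)$ with the weak topology. Let $C_b(\Om)$ be the space of bounded continuous functions. It is dense in $L^n(\mu)$ for every $\mu\in\Pp(\Om)$. Let $\Ll^n_n(\Om)$ be the set of pairs $[\vec f,\mu]$ with $\mu\in\Pp(\Om)$ and $\vec f=(f_1,\dots,f_n)\in L^n(\mu)^n$, and put $\|\vec f\|_\mu=\sum_i\|f_i\|_{L^n(\mu)}$. By \cite[Proposition 4.3]{Le} the sets
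$$O(\vec h,\Uu,\eps)=\{[\vec f,\mu]:\ \mu\in\Uu,\ \|\vec f-\vec h\|_\mu<\eps\},$$
where $\vec h\in C_b(\Om)^n$, $\Uu\subset\Pp(\Om)$ is open and $\eps>0$, form the base of a topology. It is called {\it the mixed topology}.

\begin{definition}\label{def:strong} (cf. \cite[Definition 4.4]{Le})
A {\it strongly continuous covariant $n$-tensor field} on $\Pp(\Om)$ is a continuous function $[\vec f,\mu]\mapsto T_\mu(\vec f)$ on $\Ll^n_n(\Om)$ that is multilinear in $\vec f$. It is {\it invariant} under a homeomorphism $g$ if $T_{g_*\mu}(\vec f\circ g^{-1})=T_\mu(\vec f)$ for all $[\vec f,\mu]$.

A {\it strongly continuous metric} is a strongly continuous symmetric $2$-tensor field $F$ such that $F_\mu(1,\cdot)=0$, and $F_\mu(f,f)>0$ unless $f$ is $\mu$-a.e. constant. It is {\it monotone} under a statistic $\kappa:\Om\to\Om$ if $F_{\kappa_*\mu}(\kappa_*f,\kappa_*f)\le F_\mu(f,f)$ for all $\mu$ and $f$, where $\kappa_*f=d\kappa_*(f\mu)/d\kappa_*\mu$.
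\end{definition}

A tensor field induces a tensor on a statistical model by evaluation on the scores $\partial_V\ln p$, which have mean zero. The condition $F_\mu(1,\cdot)=0$ is only a normalization, see Remark \ref{rem:center}.

\begin{lemma}\label{lem:top}
1. The mixed topology is the coarsest topology for which the projection $[\vec f,\mu]\mapsto\mu$ and all the functions $[\vec f,\mu]\mapsto\|f_i-u\|_{L^n(\mu)}$, $u\in C_b(\Om)$, are continuous.

2. Let $T_\mu$, $\mu\in\Pp(\Om)$, be $n$-linear forms with $|T_\mu(\vec f)|\le C\prod_i\|f_i\|_{L^n(\mu)}$, where $C$ does not depend on $\mu$. If $\mu\mapsto T_\mu(\vec h)$ is continuous for every $\vec h\in C_b(\Om)^n$, then $T$ is strongly continuous.
\end{lemma}

\begin{proof}
Fix $[\vec f,\mu]$ and $0<\eps<1$. Choose $\vec h\in C_b(\Om)^n$ with $\|\vec f-\vec h\|_\mu<\eps$.

1. For $[\vec f',\nu]$ in the neighborhood $O(\vec h,\Pp(\Om),\eps)$ of $[\vec f,\mu]$, the number $\|f'_i-u\|_{L^n(\nu)}$ is within $\eps$ of $\|h_i-u\|_{L^n(\nu)}$, which is continuous in $\nu$. Hence the listed functions are continuous, and so is the projection. Conversely, each set of the base is open in any topology for which these maps are continuous.

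2. Put $R=\|\vec f\|_\mu+2$. Let $\Uu$ be an open neighborhood of $\mu$ on which $\|\vec h\|_\nu<R-1$ and $|T_\nu(\vec h)-T_\mu(\vec h)|<\eps$. Changing one argument at a time, we get $|T_\nu(\vec f')-T_\mu(\vec h)|\le(CR^{n-1}+1)\eps$ on $O(\vec h,\Uu,\eps)$. Thus $T$ is continuous at $[\vec f,\mu]$.
\end{proof}

\begin{remark}\label{rem:center}
The argument for the first assertion also shows that the means $\int f_i\,d\mu$ are continuous. By that assertion, the centering $f_i\mapsto f_i-\int f_i\,d\mu$ is then a continuous map of $\Ll^n_n(\Om)$. Composing a tensor field with it preserves strong continuity, invariance and the values on scores.
\end{remark}

\begin{example}\label{ex:can} (cf. \cite{SAJL})
For a partition $P$ of $\{1,\dots,n\}$ put
$$\tau^P_\mu(\vec f)=\prod_{B\in P}\int_\Om\prod_{i\in B}f_i\,d\mu .$$
By H\"older's inequality and Lemma \ref{lem:top}, $\tau^P$ is strongly continuous. It is invariant under all homeomorphisms. A tensor field is {\it canonical} if it is a linear combination of the $\tau^P$ with constant coefficients. The canonical $2$-tensor fields that vanish on constants are the multiples of {\it the Fisher metric}
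$$g^F_\mu(f,h)=\int fh\,d\mu-\int f\,d\mu\int h\,d\mu .$$
On functions of mean zero, a canonical $3$-tensor field is a multiple of the Amari--Chentsov tensor $\int f_1f_2f_3\,d\mu$.
\end{example}

\begin{proposition}\label{prop:kernel}
Let $(a_i,b_i)$, $1\le i\le n$, be pairs of distinct indices in $\{1,\dots,N\}$, and let $D=\{x\in\Om^N: x_{a_i}\ne x_{b_i}\text{ for all }i\}$. For every bounded continuous function $\phi$ on $D$ the tensor field
\begin{equation}\label{eq:kernel}
T_\mu(\vec f)=\int_D\phi(x)\prod_{i=1}^n\big(f_i(x_{a_i})-f_i(x_{b_i})\big)\,d\mu^N(x)
\end{equation}
is strongly continuous. It is invariant under every homeomorphism of $\Om$ that preserves $\phi$.
\end{proposition}

\begin{proof}
H\"older's inequality gives the bound in Lemma \ref{lem:top} with $C=2^n\sup|\phi|$. If the $f_i$ are bounded and continuous, the product in (\ref{eq:kernel}) is continuous on $\Om^N$ and vanishes outside the open set $D$. Hence the integrand, extended by zero, belongs to $C_b(\Om^N)$. The map $\mu\mapsto\mu^N$ is weakly continuous \cite[Theorem 2.8]{Bil}, so Lemma \ref{lem:top} applies. The invariance follows by a change of variables.
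\end{proof}

For $x\in\Om^N$ put $\mu_x=\frac1N\sum_a\delta_{x_a}$. We call $x$ {\it compatible} with $v\in\R^N$ if $x_a=x_b$ implies $v_a=v_b$. In this case $v^x\in L^n(\mu_x)$ denotes the function with $v^x(x_a)=v_a$. Since $\Om$ has no isolated points, $\Om^{(N)}$ is open and dense in $\Om^N$.

\begin{lemma}\label{lem:finite}
1. For $\vec v\in(\R^N)^n$ the map $x\mapsto[\vec v^{\,x},\mu_x]$ is continuous on the set of $x$ that are compatible with all components of $\vec v$.

2. The points $[\vec v^{\,x},\mu_x]$ with $N\ge n$, $x\in\Om^{(N)}$ and $\vec v\in(\R^N)^n$ are dense in $\Ll^n_n(\Om)$.
\end{lemma}

\begin{proof}
The first assertion follows from Lemma \ref{lem:top}, since $\|v^x-u\|^n_{L^n(\mu_x)}=\frac1N\sum_a|v_a-u(x_a)|^n$.

Finitely supported measures are dense in $\Pp(\Om)$ \cite[Lemma 5.1]{Le}. Approximating the weights by rational numbers and then separating coincident points, we see that every non-empty open set $\Uu$ contains some $\mu_x$ with $x\in\Om^{(N)}$ and $N\ge n$. Then $[\vec h,\mu_x]\in O(\vec h,\Uu,\eps)$.
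\end{proof}

\section{Joint invariants and canonical tensor fields}\label{sec:crit}

In this section we prove Theorem \ref{thm:crit} and Corollary \ref{cor:one}. We then give a tool for showing that a joint invariant is constant (Lemma \ref{lem:move}).

\begin{proposition}\label{prop:collide}
Let $T$ be a strongly continuous $n$-tensor field. Assume that for all $N$ and $\vec v\in(\R^N)^n$ the function $x\mapsto T_{\mu_x}(\vec v^{\,x})$ is constant on $\Om^{(N)}$. Then $T$ is canonical.
\end{proposition}

\begin{proof}
Denote the constant by $t_N(\vec v)$. Then $t_N$ is an $n$-linear form on $\R^N$. Relabeling the points shows that it is invariant under permutations of the coordinates.

Let the superscript $[k]$ mean that each entry of an $N$-tuple is repeated $k$ times. Fix $x\in\Om^{(N)}$ and let $y\in\Om^{(kN)}$ tend to $x^{[k]}$. The tuple $x^{[k]}$ is compatible with the components of $\vec v^{\,[k]}$, and $\mu_{x^{[k]}}=\mu_x$. So Lemma \ref{lem:finite} gives $t_{kN}(\vec v^{\,[k]})=t_N(\vec v)$.

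By Proposition \ref{prop:chentsov} in the Appendix, one canonical tensor field agrees with $T$ at all $\mu_x$ with $x\in\Om^{(N)}$ and $N\ge n$. By the density in Lemma \ref{lem:finite} it agrees with $T$ everywhere.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:crit}]
If $T$ is invariant and strongly continuous, the functions in Proposition \ref{prop:collide} are joint invariants. Hence the condition is sufficient.

Conversely, let $\phi$ be a non-constant joint invariant on $\Om^{(N)}$. Composing with $\arctan$ and adding dummy variables, we may assume that $\phi$ is bounded and $N\ge3$. Apply Proposition \ref{prop:kernel} to the list of all $n=N(N-1)$ ordered pairs $(a,b)$ with $a\ne b$, so that $D=\Om^{(N)}$. We obtain an invariant strongly continuous tensor field $T$.

Let $y\in\Om^{(N)}$, and let the argument $f_{(a,b)}$ be the indicator function of $\{y_a\}$. Only rearrangements $x$ of $y$ contribute to the integral (\ref{eq:kernel}) for $\mu_y$. If $y_a=x_c$ with $c\ne a$, the factor indexed by $(a,b)$ vanishes for any $b\notin\{a,c\}$. So only $x=y$ contributes, and
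$$T_{\mu_y}(\vec f)=N^{-N}\phi(y).$$
The value of a canonical tensor field on these arguments does not depend on $y$. Hence $T$ is not canonical.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:one}]
Topological mixing means that for non-empty open sets $O,O'\subset\Om$ the set $\kappa^k(O)$ meets $O'$ for all large $k$. Fix $v\in\R^N$ and consider the continuous function $\Phi(x)=F_{\mu_x}(v^x,v^x)$ on $\Om^{(N)}$.

Given $y,z\in\Om^{(N)}$, there are $x$ and $k$ with $x$ arbitrarily close to $y$ and $\kappa^kx$ arbitrarily close to $z$. All the tuples $x,\kappa x,\dots,\kappa^kx$ then have distinct entries, and monotonicity gives $\Phi(\kappa^kx)\le\Phi(x)$. Hence $\Phi(z)\le\Phi(y)$. Since $y$ and $z$ are arbitrary, $\Phi$ is constant. By polarization and Proposition \ref{prop:collide}, $F$ is canonical.
\end{proof}

\begin{remark}\label{rem:le}
This proof does not use positivity, and it uses monotonicity only at finitely supported measures. Thus a form satisfying the assumptions of \cite[Theorem 1.4]{Le} equals $c\,g^F$ on scores when the sample space is the circle. A finite subset of any other separable metrizable space can be sent to the circle and back by two statistics that are mutually inverse on it. So the form equals $c\,g^F$ at all finitely supported measures on all these spaces, and by density at all probability measures.
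\end{remark}

For a continuous function $\Phi$ on $\Om^{(N)}$, let $I(\Phi)$ be the set of homeomorphisms $w$ of $\Om$ such that, for each index $a$,
\begin{equation}\label{eq:move}
\Phi(x_1,\dots,wx_a,\dots,x_N)=\Phi(x_1,\dots,x_N)
\end{equation}
whenever both sides are defined. By continuity it suffices to check (\ref{eq:move}) on a dense set of such $x$.

\begin{lemma}\label{lem:move}
The set $I(\Phi)$ is a group. If $w_1,\dots,w_N\in I(\Phi)$, then $\Phi(w_1x_1,\dots,w_Nx_N)=\Phi(x)$ whenever both sides are defined. If $I(\Phi)$ has a dense orbit in $\Om$, then $\Phi$ is constant.
\end{lemma}

\begin{proof}
Consider the homeomorphisms $\mathbf w$ of $\Om^N$ such that $\Phi\circ\mathbf w=\Phi$ on some dense open set. They form a group, because finite intersections of dense open sets are dense and open. For each of them the equality holds wherever both sides are defined. This proves the first two assertions. If $O$ is a dense orbit, it follows that $\Phi$ is constant on the dense set $O^N\cap\Om^{(N)}$.
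\end{proof}

\section{Invariant metrics different from the Fisher metric}\label{sec:exotic}

The tensor field in the proof of Theorem \ref{thm:crit} has a large degree. In this section we construct metrics, which cover all the exceptional cases of Theorems \ref{thm:comp} and \ref{thm:lin}.

\begin{lemma}\label{lem:dist}
Let $\phi\ge0$ be a bounded continuous $\Gamma$-invariant function on $D=\{x\in\Om^N:x_1\ne x_2\}$. Assume that $\phi$ is not identically zero, and that it vanishes on $D\cap\{y,y'\}^N$ for some $y\ne y'$. Then $\Gamma$ does not determine the Fisher metric.
\end{lemma}

\begin{proof}
By Proposition \ref{prop:kernel},
$$F_\mu(f,h)=g^F_\mu(f,h)+\int_D\phi(x)\,(f(x_1)-f(x_2))(h(x_1)-h(x_2))\,d\mu^N(x)$$
is an invariant strongly continuous metric. It equals $g^F$ at $\frac12(\delta_y+\delta_{y'})$. If $\phi(x)>0$, it exceeds $g^F$ at $\mu_x$ on the indicator function of $\{x_1\}$.
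\end{proof}

The metrics on the circle found in \cite{BBM} involve derivatives of the scores and are not defined on $L^2$, so we need another construction.

\begin{lemma}\label{lem:circle}
If $\Om$ is a line or a circle, no group of homeomorphisms of $\Om$ determines the Fisher metric.
\end{lemma}

\begin{proof}
For $x\in\Om^4$ let $x_{(1)},\dots,x_{(4)}$ be its entries in non-decreasing order. On the circle we first make a cut at a point different from all entries. Put
$$\Delta f(x)=f(x_{(1)})-f(x_{(2)})+f(x_{(3)})-f(x_{(4)}).$$
A cyclic shift or a reversal of the order changes $\Delta$ at most by a sign. Hence $\Delta f\cdot\Delta h$ does not depend on the cut, and
$$B_\mu(f,h)=\int_{\Om^4}\Delta f\cdot\Delta h\,d\mu^4$$
is invariant under all homeomorphisms.

The cut can be kept fixed near a given $x$, and order statistics are continuous. So $\Delta f\cdot\Delta h\in C_b(\Om^4)$ for $f,h\in C_b(\Om)$. Also $|B_\mu(f,h)|\le16\|f\|_{L^2(\mu)}\|h\|_{L^2(\mu)}$. By Lemma \ref{lem:top}, $g^F+B$ is a strongly continuous metric.

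Let $\mu=p\delta_y+q\delta_{y'}$ with $y\ne y'$, and let $f$ be the indicator function of $\{y\}$. Then $(\Delta f)^2$ is $1$ if $y$ occurs an odd number of times, and $0$ otherwise. Thus $B_\mu(f,f)=4pq(p^2+q^2)$, while $g^F_\mu(f,f)=pq$. The ratio depends on $p$.
\end{proof}

\begin{lemma}\label{lem:cross}
Assume that $\Om$ contains an arc, and that its topology is given by a distance $\delta$ whose cross-ratios
$$\frac{\delta(x_1,x_3)\,\delta(x_2,x_4)}{\delta(x_1,x_2)\,\delta(x_3,x_4)},\qquad x\in\Om^{(4)},$$
are preserved by $\Gamma$. Then $\Gamma$ does not determine the Fisher metric.
\end{lemma}

\begin{proof}
Write $\delta_{ab}=\delta(x_a,x_b)$, and put $\pi_1=\delta_{12}\delta_{34}$, $\pi_2=\delta_{13}\delta_{24}$, $\pi_3=\delta_{14}\delta_{23}$. The map
$$c(x)=\frac{(\pi_1,\pi_2,\pi_3)}{\pi_1+\pi_2+\pi_3}$$
is continuous and invariant on $D=\{x\in\Om^4:x_1\ne x_2,\ x_3\ne x_4\}$. The symmetric group on four letters permutes $\pi_1,\pi_2,\pi_3$, and the kernel of this action is the Klein four-group.

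We claim that $c(y)$ has three distinct coordinates for some $y\in\Om^{(4)}$. Take an arc with end points $z,w$. On its interior the function $r(u)=\delta(u,z)/\delta(u,w)$ is positive and tends to zero at $z$, so it is not locally constant. Hence there is an interior point $u$ with interior points $u'$ arbitrarily close to it such that $r(u')\ne r(u)$. For $y=(u,u',z,w)$ this means $\pi_2\ne\pi_3$. If $u'$ is close enough to $u$, then $\pi_1$ is smaller than both. This proves the claim.

Choose a continuous $\psi:\R^3\to[0,1]$ with $\psi(c(y))=1$ that vanishes on the coordinate planes and at the five other rearrangements of $c(y)$. By Proposition \ref{prop:kernel},
$$B_\mu(f,h)=\int_D\psi(c(x))\,(f(x_1)-f(x_2))(h(x_3)-h(x_4))\,d\mu^4(x)$$
is invariant and strongly continuous. It is symmetric, because $c$ is unchanged when the two pairs are exchanged. Since $|B_\mu(f,f)|\le2g^F_\mu(f,f)$, the field $g^F+\frac14B$ is a metric.

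The function $\psi\circ c$ vanishes outside $\Om^{(4)}$, so $B_\mu=0$ if $\mu$ is supported on two points. For $\mu_y$, only the four rearrangements of $y$ by the Klein group contribute, and
$$B_{\mu_y}(v^y,v^y)=4^{-3}(v_1-v_2)(v_3-v_4).$$
Hence $g^F+\frac14B$ is not a multiple of $g^F$.
\end{proof}

\section{The uniqueness of the Fisher metric under linear groups}\label{sec:lin}

In this section we prove Theorem \ref{thm:lin} and Corollary \ref{cor:sim}.

\begin{proof}[Proof of Theorem \ref{thm:lin}]
We already know that (2) implies (1).

{\it (3) implies (2).} By Theorem \ref{thm:crit} it suffices to show that every joint invariant $\Phi$ of $H$ on $V^{(N)}$ is constant. Let $W$ be the set of $w\in V$ such that the translations by all real multiples of $w$ belong to $I(\Phi)$. By Lemma \ref{lem:move}, $W$ is a linear subspace. It is $H$-invariant, since $H$ normalizes $I(\Phi)$.

By (a) there is a non-zero singular map $A=\lim h_k$ with $h_k\in H$. The set of $x\in V^N$ with $Ax\in V^{(N)}$ is open and dense, and on this set
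$$\Phi(x)=\lim\Phi(h_kx)=\Phi(Ax).$$
The right side does not change when an element of $\ker A$ is added to an entry of $x$. Hence $\ker A\subset W$, and $W\ne0$.

It follows that the continuous open map $V^{(N)}\to(V/W)^N$ is surjective. By Lemma \ref{lem:move}, $\Phi$ is constant on its fibers. So $\Phi$ descends to a continuous $H$-invariant function $\bar\Phi$ on the whole of $(V/W)^N$, including the diagonals.

Suppose that $W\ne V$. By (b) the closure of the image of $H$ in $\End(V/W)$ contains a singular map $A'$. By continuity $\bar\Phi(A'\bar x)=\bar\Phi(\bar x)$ for all $\bar x$. Then the preimage of $\ker A'$ in $V$ is contained in $W$, which contradicts $\ker A'\ne0$. Hence $W=V$, and $\Phi$ is constant.

{\it (1) implies (3).} We use the following construction. Let $H'$ be a subgroup of $GL_k(\R)$, $k\ge1$, and let $\overline{H'}$ be its closure in $\End(\R^k)$. Choose a continuous $\psi:\End(\R^k)\to[0,1]$ with $\psi(\mathrm{Id})=1$ whose support is a compact subset of $GL_k(\R)$. Put
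$$\theta(m)=\sup_{h\in H'}\psi(hm).$$
Then $\theta$ is left $H'$-invariant and $\theta(\mathrm{Id})=1$. It is continuous on $GL_k(\R)$, because
$$|\theta(mg)-\theta(m)|\le\sup_{m'}|\psi(m'g)-\psi(m')|\longrightarrow0\quad\text{as }g\to\mathrm{Id}.$$
It vanishes outside $E=\overline{H'}\cdot\supp\psi$. The set $E$ is closed in $\End(\R^k)$. Indeed, if $h_js_j\to m$, we may assume $s_j\to s\in\supp\psi$, and then $h_j\to ms^{-1}\in\overline{H'}$. So $\theta$ can be discontinuous only at singular elements of $E$.

Let $W\ne V$ be an $H$-invariant subspace. Identify $V/W$ with $\R^k$, let $H'$ be the image of $H$, and write $\bar x$ for the class of $x\in V$. Define a $\Gamma$-invariant function on $V^{k+1}$ by
$$\phi(x_1,\dots,x_{k+1})=\theta(\bar x_2-\bar x_1,\dots,\bar x_{k+1}-\bar x_1),$$
where the $k$ vectors are the columns of a matrix. It takes the value $1$ at a point with $x_1\ne x_2$.

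If (b) fails for $W$, then $E$ has no singular elements. So $\theta$ is continuous and vanishes near $0$, and Lemma \ref{lem:dist} applies with $y'$ close to $y$.

If (a) fails and $d\ge2$, take $W=0$. The only possible singular element of $E$ is $0$. So $\phi$ is continuous where $x_1\ne x_2$. It vanishes on $\{y,y'\}^{d+1}$ for all $y,y'$, since the corresponding matrices have rank at most one. Again Lemma \ref{lem:dist} applies.

Finally, if $d=1$, then (1) fails by Lemma \ref{lem:circle}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sim}]
The condition (3b) holds, since $0$ is a limit of powers of $\lambda$. If $H$ consists of similarities, then every non-zero limit of elements of $H$ is a similarity, and (3a) fails.

Otherwise the group $\{|\det h|^{-1/d}h:h\in H\}$ is unbounded, because a bounded linear group preserves an inner product. So there are $h_k\in H$ with $|\det h_k|/\|h_k\|^d\to0$. Multiplying by powers of $\lambda$, we can keep $\|h_k\|$ in a compact subset of $(0,\infty)$. A subsequence then converges to a non-zero singular map, and (3a) holds.

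For $d\ge2$ the second map in the corollary has eigenvalues of different moduli. Hence it is not a similarity for any Euclidean structure.
\end{proof}

\begin{remark}\label{rem:lin}
1. For $d\ge2$ the affine group of $\R^d$ determines the Fisher metric, and so does the Lorentz group extended by dilations. The Euclidean similarity group and the group of volume preserving affine maps do not.

2. Invariance under a single linear map $A$ never suffices. If $A$ has an eigenvalue of modulus one, then it acts isometrically on a non-zero quotient of $V$, and (3b) fails. Otherwise $\|A^k\|$ tends to $0$ or $\infty$ as $k\to+\infty$, and likewise as $k\to-\infty$, so (3a) fails.
\end{remark}

\section{The uniqueness of the Fisher metric on compact homogeneous spaces}\label{sec:comp}

In this section we prove Theorem \ref{thm:comp} and Corollary \ref{cor:rank}. We first show that a joint invariant does not change when one point is moved by a suitable contracted subgroup (Proposition \ref{prop:mautner}). Then we show that there are enough such subgroups, except in the three listed cases.

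\subsection{Contracted subgroups}

\begin{proposition}\label{prop:mautner}
Let $G,\Gamma,\Om$ be as in Theorem \ref{thm:comp}. Let $a\in G$, and let $U\subset G$ be a subgroup such that $a^kua^{-k}\to e$ as $k\to+\infty$ for every $u\in U$. Assume that $a$ preserves a probability measure $m$ on $\Om$ without atoms, and that $U\cdot\supp m$ is dense in $\Om$. Then $g^{-1}Ug\subset I(\Phi)$ for every $g\in G$ and every joint invariant $\Phi$ of $\Gamma$.
\end{proposition}

\begin{proof}
The function $\Psi(g\Gamma,x)=\Phi(g^{-1}x)$ on $G/\Gamma\times\Om^{(N)}$ is well defined, continuous and $G$-invariant. Let $\sigma$ be the $G$-invariant probability measure on $G/\Gamma$. The measure $\sigma\times m^N$ is $a$-invariant. It is carried by $G/\Gamma\times\Om^{(N)}$, because $m$ has no atoms.

Let $\mathcal R$ be the set of $(\zeta,z)\in G/\Gamma\times\Om^{(N)}$ such that $(a^k\zeta,a^kz)\to(\zeta,z)$ along some sequence $k\to+\infty$. By Poincar\'e's recurrence theorem $\mathcal R$ has full measure. So its closure contains $G/\Gamma\times(\supp m)^N$.

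Let $(\zeta,z)\in\mathcal R$, and let $\mathbf u\in U^N$ act entrywise, with $\mathbf uz\in\Om^{(N)}$. Along the above sequence
$$\Psi(\zeta,\mathbf uz)=\Psi\big(a^k\zeta,(a^k\mathbf ua^{-k})\,a^kz\big)\longrightarrow\Psi(\zeta,z).$$
Hence $\Psi(\zeta,\cdot)$ is constant on $U^Nz\cap\Om^{(N)}$.

The union of the sets $\{\zeta\}\times U^Nz$, $(\zeta,z)\in\mathcal R$, is dense in $G/\Gamma\times\Om^N$. Therefore, for fixed $\mathbf u\in U^N$, the equality $\Psi(\zeta,\mathbf ux)=\Psi(\zeta,x)$ holds on a dense subset of the open set where both sides are defined. By continuity it holds on all of that set. For $\zeta=g\Gamma$ this is the assertion.
\end{proof}

\subsection{Homogeneous spaces without invariant pseudo-distances}

We use the standard structure theory of Lie groups \cite{Knapp}. Write a Levi decomposition of the Lie algebra of $G$ as $\fr g=\fr r+\fr s_c+\fr s$. Here $\fr r$ is the radical, $\fr s_c$ is compact semisimple, and $\fr s=\bigoplus_j\fr s_j$ is the sum of the non-compact simple factors. The ideal $\fr r_1=[\fr g,\fr r]$ acts on $\fr g$ by nilpotent operators. The quotient $\fr g/\fr r_1$ is the direct sum of the abelian ideal $\fr r/\fr r_1$ and of ideals isomorphic to $\fr s_c$ and $\fr s$.

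Let $S$ be the connected Lie subgroup with Lie algebra $\fr s$, and let $S=KAU^+$ be an Iwasawa decomposition. Let $\fr a$ be the Lie algebra of $A$, $\fr s_\beta$ the restricted root spaces, $U^-$ the subgroup opposite to $U^+$, and $M$ the centralizer of $\fr a$ in $K$. By the Bruhat decomposition, $U^-MAU^+$ is dense in $S$. This is also true when $S$ has infinite center, since the center lies in $M$.

In the next two lemmas $X=G/H$ is a compact homogeneous space, not necessarily effective, with the following property:
\begin{equation}\label{eq:nodist}
\text{every continuous $G$-invariant pseudo-distance on $X$ is zero.}
\end{equation}
This property passes to homogeneous quotients of $X$. In particular, a quotient with an invariant Riemannian metric is a point.

Let $Y$ be the set of isotropy algebras of the points of $X$. It is a compact $G$-orbit in a Grassmannian of $\fr g$. The fibration $X\to Y$ is a classical tool in the study of cocompact subgroups, see \cite{GW,Witte}. The fixed point in the next lemma is given by Vinberg's theorem on triangular groups \cite{Vinberg}, whose short proof we include.

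\begin{lemma}\label{lem:Y}
The group $AU^+$ fixes a point $y_0\in Y$. The group $\exp\fr r_1$ acts trivially on $Y$, and $S$ acts transitively on $Y$.
\end{lemma}

\begin{proof}
Embed $Y$ in the projective space of an exterior power $E$ of $\fr g$. Let $\fr t$ be the sum of $\fr r_1$ and the Lie algebra of $AU^+$. This is a solvable Lie algebra. Its weights on $E\otimes\mathbb C$ are real on $\fr a$, and they vanish on $\fr r_1$ and on the root spaces. By Lie's theorem $\fr t$ preserves a full real flag $E_1\subset E_2\subset\cdots$ in $E$.

Let $l$ be minimal with $Y\cap\mathbb P(E_l)\ne\emptyset$. This intersection is a compact subset of the affine space $\mathbb P(E_l)\setminus\mathbb P(E_{l-1})$, and it is invariant under $\exp\fr t$. Let $y_0$ be one of its points and let $\xi\in\fr t$. The affine coordinates of $\exp(t\xi)y_0$ are linear combinations of functions $t^pe^{ct}$ with $c$ real. They are bounded for $t\in\R$, hence constant. So $y_0$ is fixed by $AU^+$ and by $\exp\fr r_1$. The latter group is normal in $G$, so it fixes all of $Y$.

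Since $\fr s+\fr r_1$ is an ideal, $G$ permutes the $S$-orbits in $Y$. The orbit $Sy_0=Ky_0$ is compact, because $K$ has compact image in the linear semisimple group $\Ad(S)$. The stabilizer $J\subset G$ of the set $Sy_0$ is therefore closed. It contains the stabilizer of $y_0$, and its Lie algebra $\fr j$ contains $\fr s+\fr r_1$.

The Lie algebra $\fr g/(\fr s+\fr r_1)$ is the sum of an abelian and a compact semisimple ideal, so it has a $G$-invariant inner product. Hence $\fr g/\fr j$ has a $J$-invariant inner product, and $G/J$ has an invariant Riemannian metric. By (\ref{eq:nodist}), $J=G$. This means $Sy_0=Y$.
\end{proof}

We need three facts about a discrete cocompact subgroup $\Lambda$ of a connected simply connected Lie group $G'$ with radical $R'$.
\begin{itemize}
\item The closure of the image of $\Lambda$ in $G'/R'$ has a solvable identity component (Auslander, \cite[Theorem 8.24]{Rag}).
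\item If $G'$ is solvable with nilradical $N'$, then $\Lambda N'$ is closed (Mostow, \cite[Theorem 3.3]{Rag}).
\item If $G'$ is nilpotent, then $\Lambda[G',G']$ is closed (Malcev, \cite[Chapter II]{Rag}).
\end{itemize}

\begin{lemma}\label{lem:dense}
The smallest normal subgroup $L$ of $G$ that contains $S$ has a dense orbit in $X$.
\end{lemma}

\begin{proof}
Let $H'$ be the closure of the subgroup $LH$. We have to show that $X'=G/H'$ is a point. The space $X'$ satisfies (\ref{eq:nodist}), and $S$ acts trivially on it. By Lemma \ref{lem:Y} all its points have the same isotropy algebra. So the identity component $H'_0$ of $H'$ is normal in $G$.

Thus $X'=G'/\Lambda$, where $G'$ is the universal cover of $G/H'_0$ and $\Lambda$ is discrete and cocompact. Since $S\subset H'_0$, the semisimple group $G'/R'$ is compact. Homogeneous spaces of compact or abelian Lie groups have invariant Riemannian metrics. So, by (\ref{eq:nodist}), the image of $\Lambda$ is dense in every compact or abelian quotient Lie group of $G'$.

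By Auslander's theorem $G'/R'$ is solvable, hence trivial. By Mostow's theorem the image of $\Lambda$ in the abelian group $G'/N'$ is closed. It is also dense and countable, so the connected group $G'/N'$ is trivial. The same argument with Malcev's theorem gives $G'=[G',G']$. As $G'$ is nilpotent, it is trivial.
\end{proof}

\subsection{The classification}

\begin{proposition}\label{prop:class}
Let $G,\Gamma,\Om$ be as in Theorem \ref{thm:comp}. Assume that $\Om$ satisfies (\ref{eq:nodist}) and that $\Gamma$ has a non-constant joint invariant $\Phi$. Then $\fr g$ is simple of real rank one, and (3b) or (3c) of Theorem \ref{thm:comp} holds.
\end{proposition}

\begin{proof}
Let $y_0$ be as in Lemma \ref{lem:Y}. Write $\Om=G/H$, where $H$ has Lie algebra $\fr h=y_0$. Let $Q$ be the normalizer of $\fr h$ in $G$, and let $\fr q$ be its Lie algebra. Then $Q$ contains $H$ and $AU^+$, and we have the fibration $\rho:\Om\to Y=G/Q$.

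Its fiber $\rho^{-1}(y_0)=Q/H$ is the quotient of the Lie group $Q/H_0$ by the discrete cocompact subgroup $H/H_0$, where $H_0$ is the identity component of $H$. So it carries a $Q$-invariant probability measure $m_0$ of full support. If $\fr q\ne\fr h$, this measure has no atoms.

{\it Step 1. Construction of contracted subgroups.} Let $\xi\in\fr a$ satisfy $\alpha(\xi)\ge0$ for all simple roots $\alpha$. Let $C$ be the centralizer of $\xi$ in $S$, with Lie algebra $\fr c$. Put
$$a=\exp\xi,\qquad U_\xi=\exp\Big(\sum_{\beta(\xi)<0}\fr s_\beta\Big).$$
We call $\xi$ {\it admissible} if $\fr q\ne\fr h$ or $\fr c\not\subset\fr q$. We claim that Proposition \ref{prop:mautner} applies to $a$ and $U_\xi$ whenever $\xi$ is admissible.

Clearly $a^kua^{-k}\to e$ for $u\in U_\xi$. Choose a probability measure $\lambda$ on $C$ equivalent to Haar measure, and put
$$m=\int_Cc_*m_0\,d\lambda(c).$$
The element $a$ commutes with $C$ and belongs to $Q$, so it preserves $m$.

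If $\fr q\ne\fr h$, then $m$ has no atoms because $m_0$ has none. If $\fr c\not\subset\fr q$, the cosets of $C\cap Q$ in $C$ are $\lambda$-null. Then $\rho_*m$ has no atoms, and hence $m$ has none.

Finally, $U^-=U_\xi(U^-\cap C)$ and $M\subset C$. So $U_\xi Cy_0$ contains $U^-MAU^+y_0$, which is dense in $Sy_0=Y$. The support of $m$ contains $\rho^{-1}(Cy_0)$, and $\rho$ is open and equivariant. Hence $U_\xi\cdot\supp m$ is dense in $\Om$. This proves the claim.

{\it Step 2. A factor that is missed.} Let $I_0$ be the subgroup generated by the $G$-conjugates of all $U_\xi$ with $\xi$ admissible. It is normal in $G$, and $I_0\subset I(\Phi)$ by Step 1.

Suppose that an admissible $\xi$ has a non-zero component in $\fr s_j$. Then the Lie algebra of $U_\xi$ contains a non-zero element of $\fr s_j$. Its conjugates under $S$ span the simple algebra $\fr s_j$, so $I_0$ contains the connected subgroup with Lie algebra $\fr s_j$. If this happened for every $j$, we would have $L\subset I(\Phi)$. Then $\Phi$ would be constant, by Lemmas \ref{lem:dense} and \ref{lem:move}. Hence there is an index $j$ such that
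\begin{equation}\label{eq:missed}
\text{every admissible $\xi$ has zero component in $\fr s_j$.}
\end{equation}

{\it Step 3. This factor has rank one.} By (\ref{eq:missed}) a regular $\xi$ is not admissible. So $\fr q=\fr h$, and $\fr h$ contains the centralizer of $\fr a$ in $\fr s$. Thus $\fr h\cap\fr s$ contains the minimal parabolic subalgebra $\fr p$ of $\fr s$, that is, the Lie algebra of $MAU^+$. It is therefore the standard parabolic subalgebra associated with the set $\Theta$ of simple roots $\alpha$ such that $\fr s_{-\alpha}\subset\fr h$ \cite[\S VII.7]{Knapp}.

Since $S$ is transitive on $Y$, we have $\fr g=\fr s+\fr q=\fr s+\fr h$. Since $\dim\Om>0$, some simple root does not belong to $\Theta$. Let $\alpha$ be any such root. Define $\xi\in\fr a$ by $\alpha(\xi)=0$ and $\beta(\xi)=1$ for all other simple roots $\beta$. Then $\fr s_{-\alpha}\subset\fr c$, so $\xi$ is admissible. By (\ref{eq:missed}), $\alpha$ is the only simple root of $\fr s_j$.

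Hence $\fr s_j$ has real rank one, and $\Theta$ consists of all simple roots of the other factors. With $\fr p_j=\fr p\cap\fr s_j$ we obtain
\begin{equation}\label{eq:parab}
\fr h\cap\fr s_j=\fr p_j,\qquad\fr g=\fr s_j+\fr h .
\end{equation}

{\it Step 4. There are no other factors.} The action is effective, so $\fr h$ contains no non-zero ideal of $\fr g$. By Lemma \ref{lem:Y}, $\fr r_1\subset\fr q=\fr h$, and hence $\fr r_1=0$. Consequently $\fr g=\fr s_j\oplus\fr g'$ is a direct sum of ideals.

Let $\eta'\in\fr g'$. By (\ref{eq:parab}) there is $\eta\in\fr s_j$ with $\eta+\eta'\in\fr h$. Then
$$[\eta,\fr p_j]=[\eta+\eta',\fr p_j]\subset\fr h\cap\fr s_j=\fr p_j .$$
A parabolic subalgebra is its own normalizer, so $\eta\in\fr p_j$ and $\eta'\in\fr h$. Thus the ideal $\fr g'$ lies in $\fr h$, and it is zero.

We have shown that $\fr g$ is simple of real rank one and $\fr h$ is a minimal parabolic subalgebra. So $Y$ is the sphere at infinity of the associated hyperbolic space. Since $\fr q=\fr h$, the map $\rho$ is a covering of $Y$ by the connected compact manifold $\Om$. If $\dim Y=1$, then $\Om$ is a circle. Otherwise $Y$ is simply connected, and $\Om=Y$. In this case the center of $G$ acts trivially on $\Om$, so it is trivial, and (3c) holds.
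\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:comp}]
By Proposition \ref{prop:class} and Theorem \ref{thm:crit}, (3) implies (2), and (2) implies (1). It remains to show that in the cases (a), (b), (c) the group $G$ does not determine the Fisher metric. Then neither does its subgroup $\Gamma$.

In the case (a), let $\delta$ be the pseudo-distance and let $0<\eps<\max\delta$. Lemma \ref{lem:dist} applies to $\phi=\max\{\delta-\eps,0\}$ and two sufficiently close points $y,y'$. The case (b) is Lemma \ref{lem:circle}.

In the case (c), scale the hyperbolic space so that its curvature is at most $-1$. Bourdon proved that on the boundary of such a space the formula $\delta(x,y)=e^{-(x|y)_o}$, where $(x|y)_o$ is the Gromov product, defines a distance inducing the usual topology, and that its cross-ratios do not depend on the base point $o$ \cite{Bourdon}. So these cross-ratios are $G$-invariant, and Lemma \ref{lem:cross} applies.
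\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rank}]
If the rank is one, we are in the case (3c). In general, any two points of $G/P$ lie in a common translate of the open dense Bruhat cell, and a one-parameter subgroup contracts this translate to a point. Hence (\ref{eq:nodist}) holds. If the rank is at least two, all joint invariants are constant by Proposition \ref{prop:class}, and Theorem \ref{thm:crit} applies.
\end{proof}

\begin{remark}\label{rem:final}
1. Strong continuity cannot be omitted from our uniqueness statements. The form $\big(2-\sum_{\omega}\mu(\{\omega\})^2\big)\,g^F_\mu$ is invariant under all homeomorphisms, and its coefficient is continuous in total variation.

2. In Theorems \ref{thm:comp} and \ref{thm:lin} the equivalence of (1) and (2) comes from the classification. We do not know whether it holds for every group of homeomorphisms.
\end{remark}

\section{Appendix: The Chentsov theorem for uniform distributions}

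In this Appendix we prove the algebraic statement used in Proposition \ref{prop:collide}. The argument is that of Chentsov and Campbell \cite{Chentsov,Campbell}, which was extended to all degrees in \cite{SAJL}. For a partition $P$ of $\{1,\dots,n\}$, let $\tau^P_N$ be the $n$-linear form on $\R^N$ given by Example \ref{ex:can} for the uniform distribution on $N$ points. Recall that $v^{[k]}\in\R^{kN}$ is obtained by repeating each entry of $v\in\R^N$ exactly $k$ times.

\begin{proposition}\label{prop:chentsov}
For each $N\ge n$ let $t_N$ be an $n$-linear form on $\R^N$ that is invariant under permutations of the coordinates. Assume that $t_{kN}(\vec v^{\,[k]})=t_N(\vec v)$ for all $k$, $N$ and $\vec v$. Then there are constants $c_P$ such that $t_N=\sum_Pc_P\tau^P_N$ for all $N\ge n$.
\end{proposition}

\begin{proof}
Let $e_1,\dots,e_N$ be the standard basis. A form is permutation invariant if and only if its value on $(e_{a_1},\dots,e_{a_n})$ depends only on the partition $P'$ of $\{1,\dots,n\}$ into level sets of $i\mapsto a_i$. For $N\ge n$ every partition $P'$ occurs.

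The value of $\tau^P_N$ on such a tuple is $N^{-|P|}$ if $P$ refines $P'$, and zero otherwise. This matrix is triangular with respect to refinement, with non-zero diagonal. Hence the $\tau^P_N$ form a basis of the permutation invariant forms, and $t_N=\sum_Pc_P(N)\tau^P_N$ with unique coefficients.

Since $\tau^P_{kN}(\vec v^{\,[k]})=\tau^P_N(\vec v)$, the assumption gives $c_P(kN)=c_P(N)$. Therefore $c_P(N)=c_P(NN')=c_P(N')$ for all $N,N'\ge n$.
\end{proof}

\end{document}
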